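# The Description Length of Analytic Edges in Piecewise Memoryless Images

Claude

*Autonomous unpublished manuscript*

**Abstract**—Universal lossless coding is studied for an array of $N=n^d$ independent pixels whose letter probabilities are constant on regions bounded by a parametric family of real-analytic edges. For $d=1$, Merhav showed that each boundary parameter costs $\log N$ bits. We determine how far this rule extends. Suppose that $d\ge2$ and that the parameters are identifiable to first order from points where an edge is curved, or rotates as the parameters vary. Then, for $n$ in a set of density one, for every uniquely decipherable code, and for all sources outside a set of vanishing volume, each edge parameter costs at least $(2-o(1))\log n$ bits. The edges need not be in generic position relative to the grid. In the plane this cost is $\log N$, and it is achievable. For $d\ge3$, concentric spheres cost only $2\log n$ bits per radius, so the one-dimensional rule fails and the constant 2 is best possible. The rule is restored, for all large $n$, if the parameters include a free translation and the edges have nonzero Gaussian curvature.

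**Key Words**—Minimum description length, universal coding, image segmentation, edge detection, lattice points near curves.

## I. Introduction

In Rissanen's theory of universal coding [1], a smooth statistical parameter costs $0.5\log N$ bits on $N$ observations. Merhav [2] proved that the instant of an abrupt change costs twice as much, and he proposed the resulting minimum description length (MDL) criterion as a guideline for segmentation and edge detection. The one-dimensional theory has since been extended to efficient sequential codes and to growing numbers of transitions [3]–[5]. MDL criteria are also common in image segmentation (see, e.g., [6], [7]), where the charge for a boundary is normally the length of one particular description of it. Here we ask what *every* code must pay for a parameter of an edge.

Consider, for example, an $n\times n$ image on the unit square, with $N=n^2$ independent $(k+1)$-ary pixels. The letter probabilities are $\theta_1$ below the curve $y=\varphi(x)+\alpha$ and $\theta_2$ above it. The function $\varphi$ is analytic and known, and $\psi=(\theta_1,\theta_2,\alpha)$ is unknown. If $\varphi$ is constant, the edge crosses a whole row of pixels at once, and $\log n$ bits describe it. We show that for *every* $\varphi$ that is not affine, and for most $n$ and $\psi$, the expected codeword length is essentially at least

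$$H_n(\psi)+k\log N+2\log n, \tag{1}$$

where $H_n(\psi)$ is the entropy of the image. Thus the edge must in effect be described to within $1/n$ of a pixel width.

A displacement of this size sweeps the area of about one pixel, which explains the coefficient. The difficulty is to exclude the possibility that the pixels are crossed in large bunches. In the example, this is a question about the fractional parts of $n\varphi(i/n)$, $1\le i\le n$, almost at the scale of their mean spacing. Curvature alone does not prevent bunching. In three dimensions, an expanding sphere about the center of the array crosses of the order of $n^3$ pixels at only $O(n^2)$ distinct radii.

Our main result is that in every dimension $d\ge2$, a parameter of a curved or rotating analytic edge costs essentially at least $2\log n$ bits, for $n$ in a set of density one. For such edges in the plane, this gives the MDL

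$$H_n(\psi)+\left(\tfrac12kq+p+o(1)\right)\log N \tag{2}$$

for $q$ segments and $p$ identifiable edge parameters. Spheres show that no larger universal coefficient is possible in any dimension. We do not know whether the exceptional values of $n$ can always be dispensed with.

The closest earlier results concern noiseless digitizations of special shapes. Digital straight lines were counted in [8], digitizations of translated discs were counted in [9], and shapes designed for subpixel registration were constructed in [10]. Kendall's variance formula [11] applies when one may average over all translations, and we use it for that case. For noisy images, the worst-case accuracy of edge estimation on a regular grid is limited by the pixel width, and faster rates are obtained by randomizing the sampling points [12]. We know of no earlier sharp bound for a general analytic family on a fixed grid, even for the number of digitizations.

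Our arithmetic tool is Huang's duality iteration for rational points near hypersurfaces [13], which also covers the spacing problem of Robert and Sargos [14] for sums of two powers. Huang's theorem requires nonzero Gaussian curvature. The hypersurface relevant here consists of the pairs of points that lie on a common edge. Its curvature always vanishes on the diagonal, and for some families it vanishes everywhere. Most of our work goes into these two degeneracies.

Section II describes the model. Section III contains the lower bound and its proof. Section IV gives a matching code and the extremal examples.

## II. Notation and Definitions

The *pixels* are the $N=n^d$ points of $\{1/n,2/n,\dots,1\}^d$, where $d\ge2$. The *edge parameter* $\alpha$ ranges over a closed box $\mathcal K\subset\mathbb R^p$. An edge model consists of functions $F_1(u,\alpha),\dots,F_J(u,\alpha)$, real-analytic in a neighborhood of $[0,1]^d\times\mathcal K$, together with a *label* $s(u,\alpha)\in\{1,\dots,q\}$ that is a fixed function of the $J$ indicators $1\{F_j(u,\alpha)>0\}$. This covers ellipses, convex polygons, regions under analytic graphs, and scenes in which such objects occlude one another. The restriction of $s(\cdot,\alpha)$ to the pixels is a *digitization*, and $M_n$ denotes the number of distinct digitizations.

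Let $\Theta$ be the $k$-dimensional simplex of distributions on $k+1\ge2$ letters. Let $\boldsymbol\theta=(\theta_1,\dots,\theta_q)\in\Theta^q$ and $\psi=(\boldsymbol\theta,\alpha)$. Under $P_\psi$, the letters at different pixels are independent, and the letter at $u$ has distribution $\theta_{s(u,\alpha)}$. The entropy of $P_\psi$ is $H_n(\psi)$. A *length function* $L_n$ satisfies Kraft's inequality $\sum_x2^{-L_n(x)}\le1$. Logarithms are to base 2.

An interior point $u$ of the cube is an *edge point* for $\alpha$ if exactly one of the functions $F_j$ vanishes at $(u,\alpha)$, its gradient in $u$ is nonzero there, and the labels on its two sides differ. This function is then written simply as $F$.

Near such a point, $\{F=0\}$ is a manifold in $(u,\alpha)$-space, and the unit normal $\nabla_uF/|\nabla_uF|$ is a function on it. The edge point is *turning* if this function has a nonzero differential. In other words, either the edge is curved at $u$, or it rotates when $\alpha$ changes. By analyticity, on a connected piece of the manifold either almost all points are turning, or the edge is a hyperplane that slides parallel to itself.

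We write $e(t)=\exp(2\pi it)$, and $\|z\|$ is the distance from $z$ to the nearest integer point. The notation $X\ll Y$ means $X=O(Y)$. The letters $c$ and $C$ denote positive constants.

## III. The Lower Bound

We assume the following condition.

**(E)** For almost every $\alpha$, each label occurs at some point where no $F_j$ vanishes, and there are $p$ edge points at which the vectors $\nabla_\alpha F$ are linearly independent.

Condition (E) says that all segments are present and that every small change of $\alpha$ moves a visible edge to first order. It holds, with turning points, for noncircular ellipses with their five parameters, for convex polygons with free vertices, and for the example of the Introduction when the curve meets the open square.

**Theorem 1:** Assume condition (E).

a) Suppose that the points in (E) can be chosen to be turning, and let $\kappa=2$. There is a set $\mathcal N$ of positive integers, of density one and depending only on the edge model, with the following property. For every sequence of length functions and every $\epsilon_0>0$,

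$$E_\psi L_n\ \ge\ H_n(\psi)+(1-\epsilon_0)\left(\tfrac12kq\log N+\kappa p\log n\right) \tag{3}$$

for all $\psi$ outside a set whose volume tends to zero as $n\to\infty$ in $\mathcal N$.

b) Suppose that $\alpha=(z,\alpha')$ with $z\in\mathbb R^d$, that every $F_j$ is a function of $(u-z,\alpha')$, and that the points in (E) can be chosen where the edge has nonzero Gaussian curvature. Then the same conclusion holds with $\kappa=d$ and with $\mathcal N$ equal to the set of all positive integers.

The idea is that a typical edge passes within about $n^{-\kappa}$ of many pixels on each of its sides. A larger displacement changes the labels of these pixels, and the change is visible through the noise.

*Proof of Theorem 1:* Lemma 1 is an equidistribution estimate for homogeneous functions. Lemma 2 uses it to find lattice points close to most level curves of an analytic function. Lemma 3 transfers this to the edge model. We then show that sources with separated parameters are nearly singular, which gives (3).

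**Lemma 1:** Let $g$ be smooth and positively homogeneous of degree one on an open cone $U\subset\mathbb R^s$, and suppose that its Hessian has constant rank $r\ge2$. Let $0<\epsilon<1$.

a) For every compact $\mathcal Y\subset U$, uniformly in $\xi\in\mathbb R^s$, $\delta>0$ and $T\ge1$,

$$\#\{y\in(\mathbb Z^s+\xi)\cap T\mathcal Y:\ \|g(y)\|\le\delta\}\ll\delta T^s+T^{s-1+\epsilon}. \tag{4}$$

The bound is also uniform over a smooth family of such functions on $U$, all of rank $r$, indexed by a compact interval.

b) If $\delta=T^{-1+\epsilon}$ and $\Phi$ is Riemann integrable with compact support in $U\times\mathbb R$, then as $T\to\infty$,

$$\frac1{\delta T^s}\sum_{y\in\mathbb Z^s}\sum_{j\in\mathbb Z}\Phi\left(\frac yT,\frac{j-g(y)}\delta\right)\to\int\Phi. \tag{5}$$

For $r=s-1$ and $\xi=0$, this is essentially Huang's theorem [13], and the iteration below is his. The reduction of several dual conditions to a single one is in the spirit of [15].

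*Proof:* For $w\in C_c^\infty(U)$, put

$$S_l=\sum_{y\in\mathbb Z^s+\xi}w(y/T)\,e(lg(y)).$$

If $w\ge0$ and $w\ge1$ on $\mathcal Y$, the Fejér kernel gives, for every integer $K\ge1$,

$$\#\left\{y\in(\mathbb Z^s+\xi)\cap T\mathcal Y:\|g(y)\|\le\frac1{2K}\right\}\ll\frac1K\Big(T^s+\sum_{l=1}^K|S_l|\Big). \tag{6}$$

Call $\gamma\in[0,1)$ *admissible* if the count in (4) with $\delta=C/T$ is $O(T^{s-\gamma})$, for every $C$ and for all $s$, $r$, families and compact sets as in the lemma. Clearly $0$ is admissible. We claim that for admissible $\gamma$ and any fixed $\epsilon>0$,

$$\sum_{l=1}^K|S_l|\ll T^{s-1}K^{2-\gamma},\qquad 1\le K\le T^{1-\epsilon}. \tag{7}$$

By compactness and a partition of unity, we may assume that $w$ is supported close to a point $y_0$ and that the index of the family lies in a short interval. All the constructions below depend smoothly on that index.

A symmetric matrix of rank $r$ has a nonsingular principal submatrix of order $r$. We may therefore write $y=(x,v)$, with $x\in\mathbb R^r$, so that $g_{xx}$ is invertible at $y_0=(x_0,v_0)$. For $(m,v)$ near $(g_x(y_0),v_0)$, solve $g_x(x,v)=m$ for $x$, and let

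$$\phi(m,v)=g(x,v)-m\cdot x.$$

Then $\phi_v=g_v$ and $\phi_{mm}=-g_{xx}^{-1}$. Also

$$\phi_{vv}=g_{vv}-g_{vx}g_{xx}^{-1}g_{xv}=0,$$

because the rank is exactly $r$. Euler's identity gives $\phi=v\cdot\phi_v$. Hence $\phi(m,v)=v\cdot G(m)$ for a smooth map $G$ into $\mathbb R^{s-r}$, and $v_0\cdot G$ has a nonsingular Hessian.

Choose an integer vector $v^*$ whose direction is close to that of $v_0$, and a small closed ball $\mathcal M$ about $g_x(y_0)$, so that $v^*\cdot G$ has a nonsingular Hessian near $\mathcal M$. We may assume that $g_x$ maps the support of $w$ into the interior of $\mathcal M$. The function

$$g^*(h,l)=l\,v^*\cdot G(h/l)$$

of $r+1$ variables is homogeneous of degree one, and its Hessian has rank $r$. It thus satisfies the hypotheses of the lemma.

Apply Poisson summation in $x$ to $S_l$. Apart from a factor of modulus one that depends on $h$ and $\xi$, the frequency $h\in\mathbb Z^r$ contributes

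$$T^r\sum_v\int w(x,v/T)\,e\big(Tl\,[g(x,v/T)-(h/l)\cdot x]\big)\,dx.$$

By integration by parts, the frequencies with $h/l\notin\mathcal M$ contribute less than any power of $T^{-1}$ in total. For $h/l\in\mathcal M$, stationary phase with parameters [16, Sec. 1.1] expresses the integral as

$$(Tl)^{-r/2}\,\tilde w(v/T)\,e\big(v\cdot lG(h/l)\big).$$

Here $\tilde w$ is supported in a fixed compact set, and each of its derivatives is bounded uniformly in $h,l,T$. The sum over $v$ is therefore

$$\ll (Tl)^{-r/2}\,T^{s-r}\big(1+T\|lG(h/l)\|\big)^{-M}$$

for every $M$. This is negligible unless $\|lG(h/l)\|\le T^{-1+\epsilon}$. For $l\le T^{1-\epsilon}$, that condition implies $\|g^*(h,l)\|\le C/l$.

Since $\gamma$ is admissible, there are $O(K_1^{r+1-\gamma})$ such pairs $(h,l)$ with $K_1\le l<2K_1$. They contribute

$$\ll T^s(TK_1)^{-r/2}K_1^{r+1-\gamma}=T^s(K_1/T)^{r/2}K_1^{1-\gamma}\le T^{s-1}K_1^{2-\gamma},$$

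where the last step uses $r\ge2$. Summing over dyadic $K_1\le K$ proves (7).

Take $K=\lfloor T^{1/(2-\gamma)}\rfloor$ in (6) and (7). This shows that $1/(2-\gamma)$ is admissible whenever $\gamma$ is. Thus $0,\frac12,\frac23,\frac34,\dots$ are all admissible, and (7) with $\gamma$ close to one gives

$$\sum_{1\le l\le T^{1-\epsilon}}|S_l|=o(T^s)\quad\text{for every }\epsilon>0. \tag{8}$$

Part a) is trivial for $\delta>1/2$. Otherwise it follows from (6) and (8) with $K=\lfloor\min\{1/(2\delta),T^{1-\epsilon}\}\rfloor$.

For part b), first let $\Phi(y,t)=w(y)\chi(t)$ with smooth, compactly supported factors. Poisson summation in $j$ turns the left side of (5) into $T^{-s}\sum_l\hat\chi(\delta l)S_{-l}$. The term $l=0$ tends to $\int\Phi$. The terms with $0<|l|\le T^{1-\epsilon/2}$ sum to $o(1)$ by (8), and the remaining terms do so by the decay of $\hat\chi$. The left side of (5) is a positive functional of $\Phi$, so the general case follows by approximation from above and below. This proves Lemma 1.

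**Lemma 2:** Let $f$ be real-analytic on an open disc $\mathcal D\subset\mathbb R^2$. Suppose that $\nabla f\ne0$ and that $\nabla f/|\nabla f|$ has a nonzero differential everywhere. Let $I\subset f(\mathcal D)$ be a bounded interval, let $0<\epsilon<1$, and put $\Delta=Q^{-2+\epsilon}$. Draw an integer $n\in[Q,2Q)$ and a point $t\in I$ uniformly and independently. With probability tending to one as $Q\to\infty$, each of the intervals $(t,t+\Delta)$ and $(t-\Delta,t)$ contains $f(a/n)$ for at least $Q^{0.9\epsilon}$ points $a\in\mathbb Z^2\cap n\mathcal D$.

*Proof:* It suffices to show that almost every $t\in I$ has a neighborhood on which the assertion holds. We may thus work in a small rectangle, with coordinates $u=(x,y)$ ordered so that $f_y\ne0$. The slope of the level curve through $u$ is $\sigma(u)=-f_x/f_y$, and $\nabla\sigma\ne0$ by hypothesis. Define the analytic function $\Gamma$, for small $v$, by

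$$f\big(u+(v,\Gamma(u,v))\big)=f(u).$$

Then $\Gamma(u,0)=0$ and $\Gamma_v(u,0)=\sigma(u)$. We shall apply Lemma 1 to the function of four variables

$$g(n,a,v)=n\,\Gamma(a/n,v/n),$$

whose Hessian has the same rank as that of $\Gamma$.

*Step 1: The rank.* Let

$$D=\sigma_{xx}\sigma_y^2-2\sigma_{xy}\sigma_x\sigma_y+\sigma_{yy}\sigma_x^2.$$

Up to a nonzero factor, $D$ is the curvature of the curves $\sigma=\text{const}$. There are two cases.

*Case A: $D$ does not vanish identically.* Its zero set is null, so almost every level curve of $f$ contains a point $u_0$ with $D(u_0)\ne0$. The function

$$\Gamma_\lambda(u,v)=\Gamma(u,\lambda v)/\lambda$$

extends analytically to $\lambda=0$. There it equals $v\sigma(u)$, whose Hessian determinant is $-vD(u)$. Hence, for some $\lambda_1>0$, the Hessian of $\Gamma_\lambda$ has rank 3 whenever $u$ is near $u_0$, $0\le\lambda\le\lambda_1$ and $\frac18\le|v|\le8$. Taking $v=\pm1$ shows that the Hessian of $\Gamma$ itself has rank 3 for $0<|v|\le\lambda_1$.

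*Case B: $D$ vanishes identically.* We show that almost every level curve contains a point $u_0$ such that the rank is exactly 2 throughout a neighborhood of $(u_0,0)$. At $v=0$, the Hessian of $\Gamma$ has the block form

$$\begin{pmatrix}0&\nabla\sigma\\ \nabla\sigma^{\mathsf T}&*\end{pmatrix},$$

so the rank is at least 2 nearby. If all level curves are straight, then $\Gamma=v\sigma(u)$, the determinant is $-vD=0$, and we are done.

Otherwise, write the level curves as $y=Y(x,t)$. Almost every one of them contains a point $u_0$ where $Y_{xx}\ne0$. Near this point, use the slope $m=Y_x$ as a coordinate and put $\Lambda(m,t)=mx-Y$. The point of slope $m$ on level $t$ is

$$u(m,t)=(\Lambda_m,\ m\Lambda_m-\Lambda),$$

and $\Lambda_t=-Y_t\ne0$. Since $D=0$, this point moves along a straight line as $t$ varies. Hence $\Lambda_{mt}/\Lambda_t$ does not depend on $t$. Integrating gives $\Lambda=\Lambda_0(m)+\tau(t)\Lambda_1(m)$, and consequently

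$$u(m,t)=U_0(m)+\tau(t)U_1(m)$$

for two vector functions $U_0,U_1$.

The graph of $\Gamma$ is linearly equivalent to the hypersurface $\{(u(m,t),u(m',t))\}\subset\mathbb R^4$. Its tangent space is spanned by $(1,m,0,0)$, $(0,0,1,m')$ and $(U_1(m),U_1(m'))$, and so does not depend on $t$. The Gauss map, and with it the Hessian of $\Gamma$, therefore has rank at most 2.

*Step 2: A second moment.* Let $w\ge0$ be smooth, positive at $u_0$, and supported sufficiently close to $u_0$. Let $\chi\ge0$ be smooth, with integral one and support in $(0,1)$ or in $(-1,0)$. Define

$$Z_n(t)=\frac1{n^2\Delta}\sum_aw(a/n)\,\chi\left(\frac{f(a/n)-t}\Delta\right).$$

The image of the measure $w(u)\,du$ under $f$ has a continuous density $\rho$, which is positive near $f(u_0)$. We shall prove that

$$\frac1Q\sum_{Q\le n<2Q}\int(Z_n-\rho)^2\,dt\to0. \tag{9}$$

This implies the lemma, because $Z_n(t)\ge c$ requires at least a constant multiple of $Q^\epsilon$ nonzero terms.

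By Riemann summation, $\int Z_n\rho\to\int w(u)\rho(f(u))\,du=\int\rho^2$. It remains to show that the average of $\int Z_n^2$ has upper limit at most $\int\rho^2$. Let $\chi_2$ be the autocorrelation of $\chi$, which also has integral one. The average in question is

$$\frac1Q\sum_n\frac1{n^4\Delta}\sum_{a,b}w(a/n)\,w(b/n)\,\chi_2\left(\frac{f(b/n)-f(a/n)}\Delta\right). \tag{10}$$

Put $\delta=Q\Delta=Q^{-1+\epsilon}$. Write $b=a+(v,j)$ and $u'=(a+(v,g))/n$, where $g=g(n,a,v)$. Then $f(u')=f(a/n)$, so every nonzero term has $|j-g|\le C\delta$. With an error $O(\Delta)$, the product of the last two factors in (10) equals

$$w(u')\,\chi_2\left(\frac Qn\,f_y(u')\,\frac{j-g}\delta\right).$$

There are $O(Q^4)$ terms with $|j-g|\le C\delta$, so these errors contribute $O(1/Q)$. After this replacement, (10) has the form (5), with $s=4$ and $T=Q$. Integrating first over the last variable of $\Phi$ gives

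$$\int\Phi=\iint\frac{w(u)\,w(u')}{|f_y(u')|}\,dv\,du=\int w(u)\rho(f(u))\,du=\int\rho^2,$$

where now $u'=u+(v,\Gamma(u,v))$.

In Case B, Lemma 1b) proves (9). In Case A, it shows that for each fixed $\lambda_0>0$, the terms with $|v|\ge\lambda_0Q$ contribute at most $\int\rho^2+o(1)$.

*Step 3: The terms near the diagonal in Case A.* We claim that the number of triples $(n,a,v)$ with $Q\le n<2Q$, $a/n\in\operatorname{supp}w$, $|v|<\lambda_0Q$ and $\|g\|\le C\delta$ is

$$\ll\lambda_0\,\delta Q^4+Q^{3+\epsilon/2}\log Q, \tag{11}$$

uniformly for small $\lambda_0$. Each triple has weight $O(1/(\delta Q^4))$ in (10), and $\delta Q^4=Q^{3+\epsilon}$. Thus (11) gives (9) upon letting $Q\to\infty$ and then $\lambda_0\to0$.

There are $O(Q^3)$ triples with $v=0$. Consider next a dyadic range $V\le|v|<2V$, where $1\le V\le\lambda_0Q$. Set

$$R=\lfloor Q/V\rfloor,\qquad\lambda=1/R,\qquad T=Q/R.$$

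Then $V\le T\le2V$, and $\lambda\le\lambda_1$ if $\lambda_0$ is small. Write $(n,a)=R(n',a')$, so that $(n',a')$ runs through $R^3$ translates of $\mathbb Z^3$. We have the exact identity

$$g(n,a,v)=n'\,\Gamma_\lambda(a'/n',v/n').$$

Here $T\le n'<2T$ and $\frac14\le|v|/n'\le2$. By Step 1, the right side is a smooth family of homogeneous functions of $(n',a',v)$ whose Hessians have rank 3, including at $\lambda=0$. Applying Lemma 1a) to each translate bounds the number of triples by

$$O\big(R^3(\delta T^4+T^{3+\epsilon/2})\big)=O\big(\delta Q^3V+Q^{3+\epsilon/2}\big).$$

Summation over $V$ gives (11) and proves Lemma 2.

We return to the edge model. Given $\kappa$ and $\epsilon$, call a ball $B$ about an edge point *rich at $(n,\alpha)$* if it contains at least $n^{\epsilon/2}$ pixels with $0<F(u,\alpha)<n^{-\kappa+\epsilon}$, and at least as many with $-n^{-\kappa+\epsilon}<F(u,\alpha)<0$.

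**Lemma 3:** Let $\alpha_0$ be interior to $\mathcal K$, let $u_0$ be an edge point for $\alpha_0$ with $\nabla_\alpha F\ne0$, and let $B$ be a small ball about $u_0$. For a sufficiently small neighborhood $\mathcal V$ of $\alpha_0$, the following holds for every $\epsilon\in(0,1)$. Let $\mu_n$ be the volume of the set of $\alpha\in\mathcal V$ at which $B$ is not rich.

a) If $u_0$ is turning and $\kappa=2$, then $Q^{-1}\sum_{Q\le n<2Q}\mu_n\to0$.

b) If the model and the point are as in Theorem 1b) and $\kappa=d$, then $\mu_n\to0$.

*Proof:* a) Take a small connected piece $\Sigma$ of $\{F=0\}$ inside $B\times\mathcal V$, on which one coordinate of $u$ is an analytic function of the other coordinates and of $\alpha\in\mathcal V$. We may assume that all its points are turning and have $\nabla_\alpha F\ne0$. It suffices to prove the assertion near almost every $\alpha\in\mathcal V$.

The analytic function $u\cdot\nabla_uF$ vanishes either identically on $\Sigma$ or only on a null set. In the first case, pick any $(u,\alpha)\in\Sigma$ above the given $\alpha$. In the second case, for almost every $\alpha$ we can pick such a point with $u\cdot\nabla_uF\ne0$.

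Choose a tangent vector $(\dot u,\eta)$ to $\Sigma$ at this point along which the unit normal has a nonzero derivative, and for which $\eta\cdot\nabla_\alpha F\ne0$. This is possible because only two proper subspaces are excluded. Define $f$ near $u$ by

$$F(u',\alpha+f(u')\eta)=0.$$

Then $\nabla f$ is a nonzero multiple of $\nabla_uF$, and its direction has a nonzero differential at $u$. In terms of the Hessian form $f''$, this means that $f''(b,\cdot)\ne0$ for some $b\perp\nabla f$.

We next find a two-dimensional *linear* subspace $\Pi\ni u$ on which the restriction of $f$ satisfies the hypotheses of Lemma 2 near $u$. We need $\nabla f\not\perp\Pi$, and $f''(b,b')\ne0$ for some $b,b'\in\Pi$ with $b\perp\nabla f$.

- Suppose that $u'\cdot\nabla f(u')$ vanishes identically. Differentiation gives $f''(u,\nabla f)=-|\nabla f|^2$, so the span of $u$ and $\nabla f$ will do.
- Suppose that $u\cdot\nabla f\ne0$. Then the span of $u$ and some $b\perp\nabla f$ will do. Otherwise $f''(b,b)=f''(b,u)=0$ for all such $b$, and polarization gives $f''(b,\cdot)=0$, a contradiction.

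These conditions are open, and $\Pi$ meets $\{f=0\}$ transversally. After moving $\Pi$ slightly, and moving $u$ along $\{f=0\}$, we may therefore assume that $\Pi$ is spanned by rational vectors. A basis of the lattice $\Pi\cap\mathbb Z^d$ then identifies the pixels of $\Pi$ near $u$ with points of $n^{-1}\mathbb Z^2$, for all $n$ simultaneously.

Write the parameters near $\alpha$ as $\beta+t\eta$, with $\beta$ in a hyperplane through $\alpha$ transversal to $\eta$. On a small disc in $\Pi\cap B$, the function $F(u',\beta+t\eta)$ equals $f_\beta(u')-t$ times a bounded nonvanishing factor, and each $f_\beta$ satisfies the hypotheses of Lemma 2. Apply that lemma with $3\epsilon/4$ in place of $\epsilon$, and integrate over $\beta$ by dominated convergence. This proves a).

b) Fix $\alpha'$. After a permutation of coordinates, the edge is locally a graph $y_d=Y(y')$, where $(y',y_d)=u-z$ and $Y$ has a nonsingular Hessian. Let $\delta=n^{1-d+3\epsilon/4}$. With a small bump function $w\ge0$ and with $\chi$ as before, put

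$$W(y)=w(y'/n)\,\chi\left(\frac{y_d-nY(y'/n)}\delta\right),\qquad Z(z)=\sum_{a\in\mathbb Z^d}W(a-nz).$$

The function $Z$ has period $1/n$ in each coordinate, and its mean is $\delta n^{d-1}\int w$. Following Kendall [11], we use Parseval's identity to write its variance as $\sum_{(h,l)\ne0}|\hat W(h,l)|^2$, where

$$\hat W(h,l)=\delta n^{d-1}\hat\chi(\delta l)\int w(y')\,e\big(-n[h\cdot y'+lY(y')]\big)\,dy'.$$

For $|h|\le C|l|$, the integral is $O((n|l|)^{-(d-1)/2})$ by stationary phase. Otherwise it is $O((n|h|)^{-M})$ for every $M$. The variance is therefore

$$\ll\delta^2n^{d-1}\sum_l|\hat\chi(\delta l)|^2+1\ll\delta n^{d-1}=n^{3\epsilon/4}.$$

By Chebyshev's inequality, $Z\ge cn^{3\epsilon/4}$ outside a vanishing fraction of each period cell. The pixels counted by $Z$ lie in $B$, on a prescribed side of the edge, and have $|F|\le C\delta/n$. Integration over $\alpha'$ proves Lemma 3.

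We can now prove the theorem. Let $\alpha_0$ be an interior parameter at which (E) holds with edge points of the required kind. Choose balls $B_1,\dots,B_p$ about these points, and then a ball $\mathcal V$ about $\alpha_0$, so small that Lemma 3 applies and the following hold.

1. On $B_i\times\mathcal V$, only the function $F^{(i)}$ of the $i$th edge point can vanish.
2. All matrices whose $i$th row is a value of $\nabla_\alpha F^{(i)}$ on $B_i\times\mathcal V$ have uniformly bounded inverses.
3. For each label, some fixed ball carries that label for every $\alpha\in\mathcal V$.

Countably many such balls $\mathcal V$ cover almost all of $\mathcal K$. Let $\mathcal V_n$ be the set of $\alpha\in\mathcal V$ at which all the $B_i$ are rich.

In case b), $\operatorname{vol}(\mathcal V\setminus\mathcal V_n)\to0$. In case a), this holds in Cesàro mean. Add these bounded sequences with summable positive weights, over all $\mathcal V$ in the cover and all $\epsilon=1/2,1/3,\dots$. The sum tends to zero in Cesàro mean, and hence along a set $\mathcal N$ of density one. So does each of its terms. From now on, $n\in\mathcal N$.

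We first show that for $\alpha\in\mathcal V_n$ and $\beta\in\mathcal V$,

$$\#\{\text{pixels }u:s(u,\alpha)\ne s(u,\beta)\}<n^{\epsilon/2}\quad\Longrightarrow\quad|\beta-\alpha|\le Cn^{-\kappa+\epsilon}. \tag{12}$$

Indeed, in each $B_i$, at least one pixel from each of the two groups in the definition of richness keeps its label. The difference $F^{(i)}(\cdot,\beta)-F^{(i)}(\cdot,\alpha)$ exceeds $-n^{-\kappa+\epsilon}$ at the first of these pixels, and it is less than $n^{-\kappa+\epsilon}$ at the second. Its absolute value is therefore less than $n^{-\kappa+\epsilon}$ somewhere on the segment joining them. The mean value theorem in $\alpha$ and property 2 give (12).

Fix $\zeta>0$, and let $\Theta_\zeta$ be the set of $\boldsymbol\theta$ whose components are pairwise at least $\zeta$ apart. Let $\psi=(\boldsymbol\theta,\alpha)$ and $\psi'=(\boldsymbol\theta',\beta)$ belong to $\Theta_\zeta\times\mathcal V_n$. By independence of the pixels, their Bhattacharyya coefficient satisfies

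$$A(\psi,\psi')=\sum_x\sqrt{P_\psi(x)P_{\psi'}(x)}\le\exp\Big(-\frac18\sum_u|\theta_{s(u,\alpha)}-\theta'_{s(u,\beta)}|^2\Big).$$

If $|\boldsymbol\theta-\boldsymbol\theta'|>N^{-1/2}n^\epsilon$, the sum in the exponent is at least $cn^{2\epsilon}$ by property 3. If not, then for large $n$ every pixel with different labels contributes at least $\zeta^2/4$. By (12), it follows that $A(\psi,\psi')\le\exp(-cn^{\epsilon/2})$, unless $\psi'$ lies in a neighborhood of $\psi$ of volume at most

$$v_n=C\,N^{-kq/2}\,n^{-\kappa p}\,n^{\epsilon(kq+p)}. \tag{13}$$

Let $r_n$ be the redundancy term on the right side of (3). Let $S$ be the set of $\psi\in\Theta_\zeta\times\mathcal V_n$ that violate (3), and assume that it has positive volume. We use an inequality of Haussler and Opper [17], whose short proof we include.

Draw $\psi$ and $\psi'$ independently and uniformly from $S$, and draw $X$ from $P_\psi$. Put $\bar P(x)=EP_{\psi'}(x)$ and $b(x)=E\sqrt{P_{\psi'}(x)}$. Jensen's inequality gives

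$$E\log\frac{\bar P(X)}{b(X)\sqrt{P_\psi(X)}}\le\log\sum_x\bar P(x)=0.$$

Using Kraft's inequality, this bound, and Jensen's inequality once more, we obtain

$$r_n\ge E\log\frac{P_\psi(X)}{\bar P(X)}\ge E\log\frac{\sqrt{P_\psi(X)}}{b(X)}\ge-\log EA(\psi,\psi').$$

Consequently,

$$2^{-r_n}\le\frac{v_n}{\operatorname{vol}S}+\exp(-cn^{\epsilon/2}).$$

Since $r_n=O(\log n)$, we have $\operatorname{vol}S\le2v_n2^{r_n}$ for large $n$. By (13), this tends to zero when $\epsilon$ is small enough relative to $\epsilon_0$.

The volume of $\mathcal V\setminus\mathcal V_n$ also tends to zero. Finally, finitely many of the sets $\Theta_\zeta\times\mathcal V$ cover the parameter space up to an arbitrarily small volume. Theorem 1 follows. ∎

## IV. Achievability

The upper bound uses a mixture over segmentations, as in [2]. The only additional ingredient is a known bound on their number.

**Theorem 2:** For every edge model of Section II, $M_n=O(N^p)$. Moreover, there is a prefix code such that, for every image $x$ and every $\psi$,

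$$L_n(x)\le-\log P_\psi(x)+\tfrac12kq\log N+\log M_n+O(1). \tag{14}$$

*Proof:* The restrictions of the $F_j$ to $[0,1]^d\times\mathcal K$ are definable in the real field with restricted analytic functions, which is o-minimal [18]. In an o-minimal structure, a definable family of sets with $p$ parameters cuts out $O(m^p)$ distinct subsets from any set of $m$ points [19, Theorem 1.1]. Apply this to the sets $\{(u,j):F_j(u,\alpha)>0\}$ and to the $JN$ pairs $(u,j)$ in which $u$ is a pixel. This gives $M_n=O(N^p)$.

For each digitization, multiply the Krichevsky–Trofimov probabilities [20] of its $q$ segments. For the digitization determined by $\alpha$, this product is at least $cN^{-kq/2}P_\psi(x)$. The Shannon code for the uniform mixture of the $M_n$ products satisfies (14). ∎

When $n$ is known, this mixture can be used by an arithmetic encoder in any fixed scanning order. In the plane, $2\log n=\log N$, and the two theorems meet.

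**Corollary:** Let $d=2$, and assume (E) with turning points. As $n\to\infty$ in a set of density one,

$$\min_{L_n}\max_\psi\,[E_\psi L_n-H_n(\psi)]=\left(\tfrac12kq+p+o(1)\right)\log N,$$

and no code reduces the coefficient except on a set of sources of vanishing volume. Along the same set, $M_n=N^{p-o(1)}$.

The last assertion follows by comparing (3) with the expectation of (14).

Two examples show the limits of these results. First, the turning hypothesis cannot be dropped. The sliding edge $F(u,\alpha)=u_1-\alpha$, $0\le\alpha\le1$, satisfies (E) but has at most $n+1$ digitizations. By (14), its parameter costs at most $\log n+O(1)$ bits in every dimension.

Second, the constant $\kappa=2$ in Theorem 1a) cannot be increased for any $d$ or $p$. Let $z=(\frac12,\dots,\frac12)$ and

$$F_j(u,\alpha)=|u-z|^2-\alpha_j,\qquad j=1,\dots,p,$$

where the $\alpha_j$ range over disjoint closed subintervals of $(0,\frac14)$. Give different labels to the $q=p+1$ regions. Condition (E) holds, and all edge points are turning. At every pixel, $4n^2|u-z|^2$ is an integer. The digitization therefore depends only on the integers $\lfloor4n^2\alpha_j\rfloor$, and $M_n\le n^{2p}$. By Theorems 1a) and 2, the minimax redundancy along $\mathcal N$ is

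$$\left(\tfrac12kq+\frac{2p}d+o(1)\right)\log N. \tag{15}$$

In three dimensions, a radius thus costs $\frac23\log N$ bits. From five dimensions on, it costs less than an ordinary statistical parameter.

If the common center $z$ is instead unknown and ranges over a small box, Theorem 1b) applies. The minimax redundancy is then $\left(\frac12kq+p+d+o(1)\right)\log N$ for all large $n$. Not knowing the center therefore adds $d$ parameters and also raises the cost of every radius to the full $\log N$ bits.

## References

[1] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inform. Theory*, vol. IT-30, pp. 629–636, 1984.

[2] N. Merhav, "On the minimum description length principle for sources with piecewise constant parameters," *IEEE Trans. Inform. Theory*, vol. 39, pp. 1962–1967, 1993.

[3] F. M. J. Willems, "Coding for a binary independent piecewise-identically-distributed source," *IEEE Trans. Inform. Theory*, vol. 42, pp. 2210–2217, 1996.

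[4] G. I. Shamir and N. Merhav, "Low-complexity sequential lossless coding for piecewise-stationary memoryless sources," *IEEE Trans. Inform. Theory*, vol. 45, pp. 1498–1519, 1999.

[5] G. I. Shamir and D. J. Costello, Jr., "Asymptotically optimal low-complexity sequential lossless coding for piecewise-stationary memoryless sources—Part I: The regular case," *IEEE Trans. Inform. Theory*, vol. 46, pp. 2444–2467, 2000.

[6] Y. G. Leclerc, "Constructing simple stable descriptions for image partitioning," *Int. J. Comput. Vision*, vol. 3, pp. 73–102, 1989.

[7] A. Aue and T. C. M. Lee, "On image segmentation using information theoretic criteria," *Ann. Statist.*, vol. 39, pp. 2912–2935, 2011.

[8] J. Koplowitz, M. Lindenbaum, and A. M. Bruckstein, "The number of digital straight lines on an $N\times N$ grid," *IEEE Trans. Inform. Theory*, vol. 36, pp. 192–197, 1990.

[9] M. N. Huxley and J. Žunić, "Different digitisations of displaced discs," *Found. Comput. Math.*, vol. 6, pp. 255–268, 2006.

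[10] A. M. Bruckstein, L. O'Gorman, and A. Orlitsky, "Design of shapes for precise image registration," *IEEE Trans. Inform. Theory*, vol. 44, pp. 3156–3162, 1998.

[11] D. G. Kendall, "On the number of lattice points inside a random oval," *Quart. J. Math.*, vol. 19, pp. 1–26, 1948.

[12] A. P. Korostelev and A. B. Tsybakov, *Minimax Theory of Image Reconstruction*. New York: Springer, 1993.

[13] J.-J. Huang, "The density of rational points near hypersurfaces," *Duke Math. J.*, vol. 169, pp. 2045–2077, 2020.

[14] O. Robert and P. Sargos, "Three-dimensional exponential sums with monomials," *J. Reine Angew. Math.*, vol. 591, pp. 1–20, 2006.

[15] D. Schindler and S. Yamagishi, "Density of rational points near/on compact manifolds with certain curvature conditions," *Adv. Math.*, vol. 403, 2022.

[16] C. D. Sogge, *Fourier Integrals in Classical Analysis*. Cambridge: Cambridge Univ. Press, 1993.

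[17] D. Haussler and M. Opper, "Mutual information, metric entropy and cumulative relative entropy risk," *Ann. Statist.*, vol. 25, pp. 2451–2492, 1997.

[18] L. van den Dries, "A generalization of the Tarski–Seidenberg theorem, and some nondefinability results," *Bull. Amer. Math. Soc.*, vol. 15, pp. 189–193, 1986.

[19] M. Aschenbrenner, A. Dolich, D. Haskell, D. Macpherson, and S. Starchenko, "Vapnik–Chervonenkis density in some theories without the independence property, I," *Trans. Amer. Math. Soc.*, vol. 368, pp. 5889–5949, 2016.

[20] R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inform. Theory*, vol. IT-27, pp. 199–207, 1981.
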